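\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Clip}{c_{\mathrm{Lip}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Elementary Proof of the Convergence of\\ Graph Convolutional Networks on Large Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Keriven, Bietti and Vaiter that a Graph Convolutional Network (GCN) on a relatively sparse random graph is close to its continuous counterpart. The original argument combines a spectral concentration theorem for sparse normalized Laplacians with chaining over the latent space. We need neither. A deterministic inequality bounds the error of the whole network by the error of one multiplication of a fixed signal by the adjacency matrix. The inequalities of Chebyshev and McDiarmid then give the same non-asymptotic rates, with the same probability. The proof also shows that the kernel need only be measurable, that the latent dimension plays no role, and that the average degree may diverge arbitrarily slowly.
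\end{abstract}

\section{Introduction}

The parameters of a Graph Convolutional Network (GCN \cite{Defferrard,Kipf}) do not depend on the size of its input graph, so one may ask what a fixed network computes as the graph grows. Latent space models are a natural setting for this question. Each of the $n$ nodes receives an independent label $x_i$, and two nodes are joined with probability $\alpha_nW(x_i,x_j)$, where $W$ is a kernel and $\alpha_n$ sets the sparsity.

Keriven, Bietti and Vaiter \cite[Theorem 1]{KBV} answered the question for $\alpha_n\gtrsim(\log n)/n$. For $\rho\geq1/n$ and $n$ large enough, they showed that with probability $1-\rho$ the output of a GCN is within
\[
\mathcal{O}\Big(\sqrt{(d_x+\log(1/\rho))/n}+1/\sqrt{n\alpha_n}\Big)
\]
of the output of a continuous GCN, where $d_x$ is the dimension of the latent space. This theorem is what carries their stability bounds from the continuous model to finite graphs.

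Their proof passes through the weighted graph $(W(x_i,x_j))_{ij}$. Its normalized Laplacian is compared with that of the observed graph in operator norm, by a difficult concentration theorem from \cite{KVsparse}, in the line of \cite{LeiRinaldo}. It is then compared with the limit operator uniformly over the latent space, by Dudley's inequality and a union bound over layers, channels and filter orders. Both estimates give more than the conclusion requires, since the theorem concerns one fixed input and an error averaged over the nodes.

\paragraph{Outline and contributions.}
We recall the model in Section \ref{sec:prelim} and state the convergence theorem in Section \ref{sec:conv}. Its complete proof is in Appendices \ref{app:notation}--\ref{app:technical}. It rests on three observations.
\begin{enumerate}
\item The degree normalization can be removed by an algebraic identity that holds on every graph, even one with isolated nodes.
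\item All the functions on which the graph is tested can be stacked into one Hilbert-valued function, so that one probabilistic estimate serves the whole network.
\item The squared error caused by the random edges is a sum of uncorrelated terms. Chebyshev's inequality controls it at the right scale with failure probability below $1/n$, which is the range required in \cite{KBV}.
\end{enumerate}
The resulting Theorem \ref{thm:conv} has weaker hypotheses than \cite[Theorem 1]{KBV}, which we recover as Corollary \ref{cor:KBV}.

\paragraph{Related work on the convergence of GCNs.}
The result of \cite{KBV} was adapted to the adjacency matrix in \cite{KBVuniv}, and its chaining argument was extended to continuous-depth networks in \cite{Yan}. The rates for Bernoulli edges collected recently in \cite{KerivenViegas} still assume $\alpha_n\gtrsim(\log n)/n$. Maskey et al.\ \cite{Maskey} treat message-passing networks with Lipschitz kernels. Cordonnier et al.\ \cite{Cordonnier} handle general aggregations by McDiarmid's inequality, on weighted graphs without Bernoulli edges. We know of no earlier proof of the full theorem of \cite{KBV} that avoids spectral concentration.

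\paragraph{Related work on estimates for a fixed signal.}
The recursion over layers and the telescoping of matrix powers that open our proof are standard, and both occur in \cite{KBV}. Levie et al.\ \cite{Levie} also bound the error of a filter by that of the Laplacian. Keriven and Vaiter \cite[Assumption 1]{KVpe} single out mean-square convergence on each fixed function as the property that a network needs, and verify it qualitatively for continuous kernels and logarithmic degrees. Our treatment of the edges is closest to Medvedev's work on the Kuramoto model \cite[Section 4]{Medvedev}. He tests the centered adjacency matrix on a deterministic trajectory and expands the square, integrated in time, as we do in \eqref{eq:expand}. His result is an error of order $1/(\alpha_n\sqrt n)$ for $\alpha_n=n^{-\gamma}$ with $\gamma<1/2$. Lemma \ref{lem:hoeffding} is a well-known vector form of Hoeffding's inequality, whose short proof we include.

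\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\norm{\cdot}$ for Euclidean and Hilbert norms, and for the operator norm of a matrix. A signal $Y$ on $n$ nodes has one row $Y_i$ per node. For such a signal and a vector-valued function $g$, set
\[
\norm{Y}_n=\Big(\frac1n\sum_{i=1}^n\norm{Y_i}^2\Big)^{1/2},\qquad \norm{g}_\infty=\sup_x\norm{g(x)}.
\]
A graph has a symmetric adjacency matrix $A=(a_{ij})\in\{0,1\}^{n\times n}$ and degrees $\deg_i=\sum_ja_{ij}$. Following \cite{KBV}, we call normalized Laplacian the matrix $L$ with $L_{ij}=(\deg_i\deg_j)^{-1/2}$ if $a_{ij}=1$, and $L_{ij}=0$ otherwise.

\paragraph{Graph Convolutional Networks (GCN).}
A GCN with $M\geq1$ layers and widths $d_0,\dots,d_M$ has filter coefficients $B_k^{(\ell)}\in\RR^{d_{\ell+1}\times d_\ell}$ for $k\geq0$, biases $b^{(\ell)}\in\RR^{d_{\ell+1}}$, and output parameters $\theta\in\RR^{d_M\times d_{out}}$ and $b\in\RR^{d_{out}}$. Its activation $\sigma:\RR\to\RR$ is $1$-Lipschitz, satisfies $|\sigma(t)|\leq|t|$, and acts entrywise. From an input $Z^{(0)}=Z\in\RR^{n\times d_0}$ it computes
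\begin{equation}\label{eq:gcn}
Z^{(\ell+1)}=\sigma\Big(\sum_{k\geq0}L^kZ^{(\ell)}(B_k^{(\ell)})^\top+1_n(b^{(\ell)})^\top\Big).
\end{equation}
The equivariant output is $\Phi_A(Z)=Z^{(M)}\theta+1_nb^\top$, and the invariant output $\bar\Phi_A(Z)$ is the mean of its rows. This is the architecture of \cite{KBV} in matrix form. Filters may have infinite order, provided that
\[
H_2^{(\ell)}=\sum_k\norm{B_k^{(\ell)}}\qquad\text{and}\qquad H_{\partial,2}^{(\ell)}=\sum_kk\norm{B_k^{(\ell)}}
\]
are finite. This is weaker than the summability assumed in \cite{KBV}.

\paragraph{Random graphs.}
A model $\Gamma=(P,W,f)$ consists of a probability measure $P$ on a measurable space $\Xx$, a symmetric measurable kernel $W:\Xx^2\to[0,1]$, and a bounded measurable $f:\Xx\to\RR^{d_0}$. The latent variables $X=(x_1,\dots,x_n)$ are i.i.d.\ with law $P$, and $Z_i=f(x_i)$. Given $X$, the entries $a_{ij}=a_{ji}$ for $i<j$ are independent Bernoulli variables with means $\alpha_nW(x_i,x_j)$, where $\alpha_n\in(0,1]$. There are no loops. Our only assumption is that, for all $x,y\in\Xx$,
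\begin{equation}\label{eq:assumption}
W(x,y)\leq c_{\max},\qquad d_P(x):=\int W(x,y)\,dP(y)\geq c_{\min}>0.
\end{equation}
We put $\kappa=c_{\max}/c_{\min}\geq1$.

\paragraph{Continuous GCNs.}
The continuous analogue of $L$ is the operator
\[
\Ll g(x)=\int\frac{W(x,y)}{\sqrt{d_P(x)d_P(y)}}\,g(y)\,dP(y).
\]
The continuous GCN (c-GCN) with the parameters above starts from $f^{(0)}=f$ and computes
\begin{equation}\label{eq:cgcn}
f^{(\ell+1)}=\sigma\Big(\sum_{k\geq0}B_k^{(\ell)}\Ll^kf^{(\ell)}+b^{(\ell)}\Big).
\end{equation}
By \eqref{eq:average} below, the series converge uniformly and every $f^{(\ell)}$ is bounded. The two outputs are the function $\Phi_{W,P}(f)=\theta^\top f^{(M)}+b$ and its integral $\bar\Phi_{W,P}(f)$ against $P$.

\section{Convergence of Graph Convolutional Networks}\label{sec:conv}

As in \cite{KBV}, a signal $Y$ is compared with a function $g$ through $\MSE_X(Y,g)=\norm{Y-(g(x_i))_i}_n$. The network enters our bounds through two deterministic constants,
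\begin{equation}\label{eq:Lambda}
\Lambda=\norm{\theta}\sum_{\ell=0}^{M-1}\norm{f^{(\ell)}}_\infty H_{\partial,2}^{(\ell)}\prod_{s=\ell+1}^{M-1}H_2^{(s)},\qquad
\bar\Lambda=\norm{\theta}\,\norm{f^{(M)}}_\infty .
\end{equation}

\begin{theorem}[Convergence to the continuous GCN]\label{thm:conv}
Fix a GCN, and draw a graph with $n$ nodes from a model satisfying \eqref{eq:assumption}. Let $\rho\in(0,1)$, suppose that $n\geq1/\rho$ and $n\alpha_nc_{\max}\geq1$, and put $\varepsilon_n=\sqrt{\log(12/\rho)/n}$. With probability at least $1-\rho$,
\begin{align*}
\MSE_X\big(\Phi_A(Z),\Phi_{W,P}(f)\big)&\leq r_n:=\Lambda\Big(9\kappa\,\varepsilon_n+\frac{6\sqrt{c_{\max}}}{c_{\min}\sqrt{n\alpha_n}}\Big),\\
\norm{\bar\Phi_A(Z)-\bar\Phi_{W,P}(f)}&\leq r_n+3\bar\Lambda\,\varepsilon_n .
\end{align*}
\end{theorem}

In \cite{KBV}, $\Xx$ is in addition a compact metric space of Minkowski dimension $d_x$, and $W(\cdot,x)$ is $\Clip$-Lipschitz on each of $n_\Xx$ pieces. The statement there involves
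\[
D_\Xx(\rho)=\frac{\Clip}{c_{\min}}\sqrt{d_x}+\frac{c_{\max}+\Clip}{c_{\min}}\sqrt{\log\frac{n_\Xx}{\rho}} .
\]
It follows from Theorem \ref{thm:conv} because $D_\Xx(\rho)\geq\kappa\sqrt{\log(1/\rho)}$ (proof in Appendix \ref{app:KBV}).

\begin{corollary}[{\cite[Theorem 1]{KBV}}]\label{cor:KBV}
In that setting, there are universal constants $c_1,c_2$ with the following property. If $\rho>0$, $n\geq c_1D_\Xx(\rho)^2+1/\rho$ and $\alpha_n\geq c_2c_{\max}c_{\min}^{-2}\,n^{-1}\log n$, then with probability at least $1-\rho$,
\begin{align*}
\MSE_X\big(\Phi_A(Z),\Phi_{W,P}(f)\big)&\leq R_n:=C_1D_\Xx\Big(\frac{\rho}{\sum_\ell d_\ell}\Big)n^{-1/2}+C_2(n\alpha_n)^{-1/2},\\
\norm{\bar\Phi_A(Z)-\bar\Phi_{W,P}(f)}&\leq R_n+C_3\sqrt{\log(1/\rho)}\,n^{-1/2}.
\end{align*}
Here $C_i=C_i'\norm{f}_\infty+C_i''$, where $C_i',C_i''$ depend only on the GCN, $c_{\min}$ and $c_{\max}$.
\end{corollary}

Appendix \ref{app:KBV} also shows that our $C_i$ are at most the explicit constants of \cite{KBV}, up to universal factors. The one exception is the invariant bound for $\rho$ close to $1$, where those explicit constants need a small correction.

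\paragraph{Discussion.}
Since $L$ is a contraction, it is enough to compare $L$ with $\Ll$ on the deterministic functions $\Ll^jf^{(\ell)}$. The obstacle is the factor $\deg_i^{-1/2}$, which seems to call for a lower bound on every degree. We avoid it by noting that $L$ maps the signal $(\sqrt{\deg_i}\,Y_i)_i$ to $(\sqrt{\deg_i}\,m_i)_i$, where $m_i$ is the mean of $Y$ over the neighbors of $i$. A mean of bounded values is bounded however few neighbors there are. The degrees therefore need to be accurate only in mean square (Lemma \ref{lem:normalization}).

What remains is linear in $A$, and splits into an edge error and a sampling error (Lemma \ref{lem:concentration}). Markov's inequality applied to the squared edge error would lose a factor $\rho^{-1/2}$ in the rate. However, the standard deviation of this square is $\mathcal{O}(n^{-1/2}(n\alpha_n)^{-1})$, so Chebyshev's inequality loses nothing as long as $\rho\geq1/n$. The sampling error is sub-Gaussian at each node, and convexity passes this property to its root mean square over the nodes. No supremum over $\Xx$ is taken, which is why the geometry of $\Xx$ disappears.

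\paragraph{Below logarithmic degrees.}
Theorem \ref{thm:conv} gives convergence in probability whenever $n\alpha_n\to\infty$. This cannot be obtained from concentration of $L$ in operator norm. Indeed, if $W\equiv1$ and $1\leq n\alpha_n\leq\frac14\log n$, then with probability tending to one some connected component is a single edge \cite{ER}. In that case $L$ has the eigenvalue $-1$, so it is at distance at least $1$ from $n^{-1}1_n1_n^\top$, the normalized Laplacian of the weighted graph.

The condition $n\alpha_n\to\infty$ cannot be dropped. Take $W\equiv1$, $f\equiv1$ and the network $Z\mapsto\mathrm{ReLU}(LZ)$. The c-GCN equals $1$ everywhere. The GCN vanishes at isolated nodes, and these form a positive fraction of the graph when $n\alpha_n$ stays bounded.

\section{Conclusion and outlooks}

The convergence of a GCN on a large random graph reduces to a variance computation and a bounded-differences estimate for one fixed signal. The finite-sample stability results of \cite[Section 4]{KBV} use the convergence theorem only through its conclusion, so they no longer depend on spectral concentration or chaining either. Our argument does not give the intermediate operator-norm and supremum-norm estimates of \cite{KBV}, which remain useful for eigenvectors and for signals that depend on the edges. It would be interesting to find an equally short argument that is uniform over a class of networks.

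\appendix
\section*{Supplementary material}

Appendix \ref{app:notation} defines two error operators. Appendix \ref{app:conv} proves Theorem \ref{thm:conv} from the lemmas of Appendix \ref{app:technical}. Appendix \ref{app:KBV} translates the result into the notation of \cite{KBV}. Appendix \ref{app:third} states McDiarmid's inequality, the only result that the proofs quote.

\section{Notations}\label{app:notation}

For a bounded measurable function $g$ from $\Xx$ to a separable Hilbert space, let $Sg=(g(x_i))_{i\leq n}$ be its sampling, and let $Tg(x)=\int W(x,y)g(y)\,dP(y)$. Define
\[
\Delta g=LSg-S\Ll g,\qquad \Ee g=\frac{1}{n\alpha_n}ASg-STg .
\]
These are the errors of one propagation step, with and without degree normalization. Both act on each coordinate of $g$ separately. We write $\mathbf 1$ for the constant function equal to $1$.

We use two contraction properties. First, for $y\in\RR^n$,
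\[
|y^\top Ly|\leq\sum_{i,j:\,a_{ij}=1}\frac12\Big(\frac{y_i^2}{\deg_i}+\frac{y_j^2}{\deg_j}\Big)\leq\norm{y}^2,
\]
so $\norm{L}\leq1$. Second, $\Ll g/\sqrt{d_P}=T(g/\sqrt{d_P})/d_P$ is at each point an average of values of $g/\sqrt{d_P}$. Iterating gives
\begin{equation}\label{eq:average}
\norm{(\Ll^jg)/\sqrt{d_P}}_\infty\leq c_{\min}^{-1/2}\norm{g}_\infty\qquad(j\geq0).
\end{equation}

\section{Convergence of GCNs: proof of Theorem \ref{thm:conv}}\label{app:conv}

We will construct a deterministic Hilbert-valued function $g^\star$ with $\norm{g^\star}_\infty\leq1$ such that, for every realization of $X$ and $A$,
\begin{equation}\label{eq:reduction}
\MSE:=\MSE_X\big(\Phi_A(Z),\Phi_{W,P}(f)\big)\leq\frac{3\Lambda}{c_{\min}}\norm{\Ee g^\star}_n .
\end{equation}
The equivariant bound then takes one application of Lemma \ref{lem:concentration}.

\begin{proof}
Let $e_\ell=\norm{Z^{(\ell)}-Sf^{(\ell)}}_n$, so that $e_0=0$ and $\MSE\leq\norm{\theta}e_M$. Telescoping gives
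\[
L^kZ^{(\ell)}-S\Ll^kf^{(\ell)}=L^k\big(Z^{(\ell)}-Sf^{(\ell)}\big)+\sum_{0\leq j<k}L^{k-1-j}\Delta\Ll^jf^{(\ell)} .
\]
Since $\sigma$ is $1$-Lipschitz and $\norm{L}\leq1$, comparing \eqref{eq:gcn} with \eqref{eq:cgcn} yields
\[
e_{\ell+1}\leq H_2^{(\ell)}e_\ell+\sum_k\sum_{0\leq j<k}\norm{B_k^{(\ell)}}\,\norm{\Delta\Ll^jf^{(\ell)}}_n .
\]
By \eqref{eq:average} we can write $\Ll^jf^{(\ell)}=c_{\min}^{-1/2}\norm{f^{(\ell)}}_\infty\sqrt{d_P}\,g_{\ell j}$, where $g_{\ell j}$ is deterministic and $\norm{g_{\ell j}}_\infty\leq1$. Unrolling the recursion and applying Lemma \ref{lem:normalization} to each $g_{\ell j}$, we get
\begin{equation}\label{eq:unrolled}
\MSE\leq\frac1{c_{\min}}\sum_{\ell<M}\sum_k\sum_{0\leq j<k}w_{\ell k}\big(\norm{\Ee g_{\ell j}}_n+2\norm{\Ee\mathbf 1}_n\big),
\end{equation}
where $w_{\ell k}=\norm{\theta}\,\norm{f^{(\ell)}}_\infty\norm{B_k^{(\ell)}}\prod_{s=\ell+1}^{M-1}H_2^{(s)}$.

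By \eqref{eq:Lambda}, $\sum_{\ell,k}k\,w_{\ell k}=\Lambda$. If $\Lambda=0$, then \eqref{eq:reduction} holds with $g^\star=0$. Otherwise the triple sum in \eqref{eq:unrolled} equals $3\Lambda\sum_tp_t\norm{\Ee g_t}_n$, where $(g_t)_t$ lists the $g_{\ell j}$ together with $\mathbf 1$, and the $p_t\geq0$ are deterministic and sum to $1$. Let $g^\star=(\sqrt{p_t}\,g_t)_t$ be the concatenation of these countably many functions. It takes values in the unit ball of the space of square-summable sequences. By the Cauchy--Schwarz inequality,
\[
\sum_tp_t\norm{\Ee g_t}_n\leq\Big(\sum_tp_t\norm{\Ee g_t}_n^2\Big)^{1/2}=\norm{\Ee g^\star}_n .
\]
This proves \eqref{eq:reduction}. By Lemma \ref{lem:concentration}, $\MSE\leq r_n$ with probability at least $1-3\rho/4$.

For the invariant output, the vectors $\zeta_i=\theta^\top f^{(M)}(x_i)$ are i.i.d.\ with norm at most $\bar\Lambda$, and
\[
\norm{\bar\Phi_A(Z)-\bar\Phi_{W,P}(f)}\leq\MSE+\Big\lVert\frac1n\sum_i\zeta_i-\EE\zeta_1\Big\rVert .
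\]
By Lemma \ref{lem:hoeffding} and Markov's inequality, the last term exceeds $3\bar\Lambda\varepsilon_n$ with probability at most $3e^{-9n\varepsilon_n^2/8}\leq\rho/4$.
\end{proof}

\section{Technical lemmas}\label{app:technical}

\subsection{Concentration inequalities}

In this subsection, $\Hh$ is a separable Hilbert space and $n\geq2$.

\begin{lemma}[Averages of bounded vectors]\label{lem:hoeffding}
Let $m\in\{n-1,n\}$, and let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ in $\Hh$, with mean $\mu$ and norm at most $K>0$. Then $V=\frac1n\sum_j\zeta_j-\mu$ satisfies $\EE\exp\big(n\norm{V}^2/(8K^2)\big)\leq3$.
\end{lemma}

\begin{proof}
We have $n^2\,\EE\norm{V}^2=m\,\EE\norm{\zeta_1-\mu}^2+(n-m)^2\norm{\mu}^2\leq nK^2$. Hence $R=\sqrt n\,\norm{V}/K$ has mean at most $1$. Changing one $\zeta_j$ changes $R$ by at most $2/\sqrt n$. By McDiarmid's inequality, $Q=\max(R-1,0)$ therefore satisfies $\PP(Q>t)\leq e^{-t^2/2}$, so that $\EE e^{Q^2/4}\leq1+\int_1^\infty u^{-2}\,du=2$. As $R^2\leq2+2Q^2$, we obtain $\EE e^{R^2/8}\leq2e^{1/4}\leq3$.
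\end{proof}

\begin{lemma}[The adjacency matrix on a fixed function]\label{lem:concentration}
Let $g:\Xx\to\Hh$ be a deterministic measurable function with $\norm{g}_\infty\leq1$. Under the hypotheses of Theorem \ref{thm:conv}, with probability at least $1-3\rho/4$,
\[
\norm{\Ee g}_n\leq2\sqrt{\frac{c_{\max}}{n\alpha_n}}+3c_{\max}\varepsilon_n .
\]
\end{lemma}

\begin{proof}
Write $g_j=g(x_j)$, and $\xi_{ij}=a_{ij}-\alpha_nW(x_i,x_j)$ for $i\neq j$. Then $\Ee g=U/(n\alpha_n)+V$, where
\[
U_i=\sum_{j\neq i}\xi_{ij}g_j,\qquad V_i=\frac1n\sum_{j\neq i}W(x_i,x_j)g_j-Tg(x_i).
\]

\emph{Edge error.} Condition on $X$, and put $s=n\alpha_nc_{\max}\geq1$. The $\xi_{ij}$ for $i<j$ are independent and centered, with $\EE\xi_{ij}^4\leq\EE\xi_{ij}^2\leq s/n$. Expand
\begin{equation}\label{eq:expand}
n\norm{U}_n^2=\sum_{i<j}\xi_{ij}^2\big(\norm{g_i}^2+\norm{g_j}^2\big)+\sum_i\sum_{\substack{j<k\\ j,k\neq i}}2\,\xi_{ij}\xi_{ik}\langle g_j,g_k\rangle .
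\end{equation}
There is one term for each edge of the complete graph, and one centered term for each path of length two. The mean is thus at most $ns$.

The terms are pairwise uncorrelated. Indeed, two edge terms are independent. Given a path term and any other term, some edge of the path is absent from the other term. Its variable $\xi$ then appears exactly once in their product, which has mean zero.

There are at most $n^2/2$ edge terms, each of variance at most $4s/n$, and at most $n^3/2$ path terms, each of variance at most $4s^2/n^2$. So \eqref{eq:expand} has variance at most $2ns+2ns^2\leq4ns^2$, and Chebyshev's inequality gives
\[
\PP\big(\norm{U}_n>2\sqrt s\,\big)\leq\frac{4ns^2}{(3ns)^2}=\frac4{9n}\leq\frac\rho2 .
\]
This holds for every $X$, hence also unconditionally.

\emph{Sampling error.} Conditionally on $x_i$ alone, Lemma \ref{lem:hoeffding} applies to $V_i$ with $m=n-1$ and $K=c_{\max}$. By convexity of the exponential,
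\[
\EE\exp\Big(\frac{n\norm{V}_n^2}{8c_{\max}^2}\Big)\leq\frac1n\sum_i\EE\exp\Big(\frac{n\norm{V_i}^2}{8c_{\max}^2}\Big)\leq3 .
\]
Markov's inequality gives $\PP(\norm{V}_n>3c_{\max}\varepsilon_n)\leq3e^{-9n\varepsilon_n^2/8}\leq\rho/4$. Adding the two errors proves the lemma.
\end{proof}

\subsection{A deterministic bound}

\begin{lemma}[Removing the normalization]\label{lem:normalization}
For every $X$, every graph $A$ and every measurable $g$ with $\norm{g}_\infty\leq1$,
\[
\norm{\Delta(\sqrt{d_P}\,g)}_n\leq c_{\min}^{-1/2}\big(\norm{\Ee g}_n+2\norm{\Ee\mathbf 1}_n\big).
\]
\end{lemma}

\begin{proof}
Put $g_i=g(x_i)$, $u_i=\sqrt{d_P(x_i)}$ and $v_i=\sqrt{\deg_i/(n\alpha_n)}$. Let $m_i$ be the mean of $g_j$ over the neighbors $j$ of $i$, with $m_i=0$ if $i$ is isolated. Then $\norm{m_i}\leq1$, and the definitions give
\[
L(v_ig_i)_i=(v_im_i)_i,\qquad(\Ee g)_i=v_i^2m_i-Tg(x_i),\qquad(\Ee\mathbf 1)_i=v_i^2-u_i^2 .
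\]
Since $\Delta(\sqrt{d_P}\,g)=L(u_ig_i)_i-(Tg(x_i)/u_i)_i$, it follows that
\[
\Delta(\sqrt{d_P}\,g)=L\big((u_i-v_i)g_i\big)_i+\Big(\frac{v_i}{u_i}(u_i-v_i)m_i\Big)_i+\Big(\frac{(\Ee g)_i}{u_i}\Big)_i .
\]
The numbers $|u_i-v_i|$ and $\frac{v_i}{u_i}|u_i-v_i|$ add up to $|(\Ee\mathbf 1)_i|/u_i$, so each is at most this quantity. The claim follows from $\norm{L}\leq1$ and $u_i\geq\sqrt{c_{\min}}$.
\end{proof}

\section{Comparison of constants: proof of Corollary \ref{cor:KBV}}\label{app:KBV}

\begin{proof}
We may assume $\rho<1$. Take $c_1=1$ and $c_2=2$. Then $n\geq1/\rho$, so $n\geq2$ and $n\alpha_nc_{\max}\geq2\kappa^2\log2\geq1$. Thus Theorem \ref{thm:conv} applies.

For $0<t\leq1/2$ we have $\log(12/t)\leq5\log(1/t)$. Applied to $\rho'=\rho/\sum_{\ell=0}^Md_\ell\leq1/2$, this gives
\begin{equation}\label{eq:epsD}
\varepsilon_n\leq\kappa\,\varepsilon_n\leq\kappa\sqrt{5\log(1/\rho')/n}\leq\sqrt5\,D_\Xx(\rho')\,n^{-1/2}.
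\end{equation}
If $\rho\leq1/2$, we also have $\varepsilon_n\leq\sqrt{5\log(1/\rho)/n}$. Hence the equivariant bound holds for all $\rho$, and the invariant bound for $\rho\leq1/2$, with
\begin{equation}\label{eq:ourC}
C_1=21\Lambda,\qquad C_2=\frac{6\sqrt{c_{\max}}}{c_{\min}}\Lambda,\qquad C_3=7\bar\Lambda .
\end{equation}
By \eqref{eq:epsD}, both bounds hold for all $\rho$ once $7\bar\Lambda$ is added to $C_1$.

It remains to bound the $f^{(\ell)}$ in terms of $f$. Let $H_\infty^{(\ell)}=\sum_k(2\kappa)^k\norm{\,|B_k^{(\ell)}|\,}$, with absolute values taken entrywise. This is finite under the assumptions of \cite{KBV}. From $\norm{\Ll g}_\infty\leq\kappa\norm{g}_\infty$, $\norm{B}\leq\norm{\,|B|\,}$ and $|\sigma(t)|\leq|t|$, we get $\norm{f^{(\ell+1)}}_\infty\leq H_\infty^{(\ell)}\norm{f^{(\ell)}}_\infty+\norm{b^{(\ell)}}$. Therefore
\[
\norm{\theta}\,\norm{f^{(\ell)}}_\infty\leq C^{(\ell)}:=\norm{\theta}\Big(\norm{f}_\infty\prod_{s=0}^{\ell-1}H_\infty^{(s)}+\sum_{s=0}^{\ell-1}\norm{b^{(s)}}\prod_{p=s+1}^{\ell-1}H_\infty^{(p)}\Big).
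\]
Substituting in \eqref{eq:Lambda} bounds each $C_i$ by an affine function of $\norm{f}_\infty$, as required.
\end{proof}

\paragraph{The explicit constants of \cite{KBV}.}
Put $H_{\partial,\infty}^{(\ell)}=\sum_kk(2\kappa)^{k-1}\norm{B_k^{(\ell)}}$. Up to universal factors, the constants $C_1,C_2,C_3$ in \cite[Appendix C]{KBV} are
\[
\frac{c_{\max}+\Clip}{c_{\min}}\sum_{\ell<M}C^{(\ell)}H_{\partial,\infty}^{(\ell)}\prod_{s=\ell+1}^{M-1}H_2^{(s)},\qquad
\frac{c_{\max}}{c_{\min}^2}\sum_{\ell<M}C^{(\ell)}H_{\partial,2}^{(\ell)}\prod_{s=\ell+1}^{M-1}H_2^{(s)},\qquad C^{(M)},
\]
where $f$ is measured in the larger norm $(\sum_i\norm{f_i}_\infty^2)^{1/2}$. They dominate \eqref{eq:ourC} up to universal factors, because $H_{\partial,2}^{(\ell)}\leq H_{\partial,\infty}^{(\ell)}$ and $c_{\min}^2\leq c_{\min}\leq c_{\max}$.

Some correction to the invariant bound near $\rho=1$, such as our extra $7\bar\Lambda$, is unavoidable. Take $P$ uniform on $[0,1]$, $W\equiv1$, $f$ the indicator of $[0,1/2]$, and the network $Z\mapsto\mathrm{ReLU}(Z)$. The first two constants displayed above vanish. For a fixed large odd $n$, the invariant error is always at least $1/(2n)$, whereas $\sqrt{\log(1/\rho)/n}\to0$ as $\rho\to1$.

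\section{Third-party results}\label{app:third}

\begin{lemma}[McDiarmid's inequality \cite{McDiarmid}]
Let $R$ be a measurable real function of $m$ independent random variables. Suppose that changing any one argument changes $R$ by at most $c$. Then, for all $t\geq0$,
\[
\PP(R-\EE R\geq t)\leq\exp\Big(-\frac{2t^2}{mc^2}\Big).
\]
\end{lemma}

\end{document}
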